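# Decentralized Collision-Free Encirclement of a 3D Target from Every Safe Configuration at Every Feasible Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider velocity-controlled robots of safety radius $r$ that must encircle a target whose motion in 3D is known. The target is treated as a body of the same radius. We give a controller in which each of the $n$ robots uses only its own coordinates and those of its two neighbors in the initial phase ordering. It avoids all collisions and achieves encirclement exponentially from every collision-free initial configuration, for every encirclement radius $\rho^*>\max\{2r,\,r/\sin(\pi/n)\}$. This inequality says only that the final formation is collision-free. The result covers the three versions of the problem posed by Franchi, Stegagno and Oriolo, and needs no proximity sensing or estimate of a group-wide quantity. Robots may temporarily move away from the desired circle. For even $n\ge40$, we show that no static, rotation-invariant two-neighbor law shared by all robots can avoid this in the plane while giving the same guarantees.

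## 1 Introduction

Encirclement requires a group of robots to circulate around a target in a regular formation. It is a basic model of escorting, entrapment and cooperative observation. Since real robots have a size, a controller must keep them apart during the transient, and the mechanism that does so must not block convergence.

Many works treat the robots as points. Wang et al. (2013) obtain order-preserving formations on a circle from two-neighbor information, and Wang and Xie (2017) give a planar design based on limit cycles in which point agents do not collide. Yao et al. (2018) study non-uniform spacings in 3D. Flocchini et al. (2017) show that asynchronous point robots that see the whole group can always form a regular polygon.

Other works enforce a positive distance by reacting to nearby robots, for example through barrier certificates (Wang et al., 2017). Ranjan et al. (2025) obtain safe enclosing without a prescribed arrangement. Singh et al. (2026) combine ring coordination with a barrier filter for unicycles with range-only sensing of the target, a more demanding model than ours. Their robots exchange data with all robots in a sensing disc, and their formation guarantee is local.

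The closest result is Proposition 8 of Franchi et al. (2016). It guarantees collision-free encirclement at an assigned angular speed when the initial phases are distinct and the distances $\rho_i$ of the robots from the encirclement axis satisfy

- (a) $\rho^*>r/\sin(\pi/n)+2r$;
- (b) $\rho_i(0)>r/\sin(\pi/n)+2r$ for all $i$;
- (c) $|\rho_i(0)-\rho_j(0)|\ge 2r$ for all $i\ne j$.

That controller also needs an estimate of the smallest phase gap in the group. Condition (c) is particularly restrictive: the initial radii must span at least $2r(n-1)$, and the desired formation itself is excluded.

Working in the same model, this paper makes the following contributions:

- conditions (b) and (c) and the distinctness of the phases are removed, so that every collision-free initial configuration is allowed;
- condition (a) is replaced by $\rho^*>\max\{2r,r/\sin(\pi/n)\}$, which holds exactly when the final formation, target included, is collision-free;
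- all pairs of robots are kept apart, and away from the target, although each robot has information on only two others;
- the guarantee holds for all three versions of the encirclement problem, and the controller is a static feedback for the first two;
- for even $n\ge 40$, outward motion of the outermost robot is shown to be unavoidable for static, rotation-invariant, two-neighbor planar laws with these guarantees.

The formulation, the use of cylindrical coordinates and the idea of gating the radial motion come from Franchi et al. (2016). Three further ideas are adapted from other fields. A phase gap gives away only its excess over a threshold, as in the divisible sandpile (Levine and Peres, 2009). Robots that cannot certify their safety follow a motion that does not decrease distances, in the spirit of the expansive motions of Connelly et al. (2003). Finally, a pair is ruled out as a closest pair by exhibiting a nearer third point, as in proximity graphs (Toussaint, 1980).

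Section 2 formulates the problem and Section 3 defines the controller. Section 4 proves safety and convergence, and contains the main theorem. Section 5 shows the necessity of outward motion, and Section 6 concludes.

## 2 Problem Formulation

The main symbols are listed in Table 1.

| Symbol | Meaning |
|---|---|
| $n\ge2$, $r$ | number of robots, safety radius |
| $p_i$, $p_T$ | positions of robot $i$ and of the target |
| $\rho_i,\phi_i,z_i$ | radius, phase and height of robot $i$ |
| $\delta_i$ | phase gap between robots $i-1$ and $i$ |
| $D_{ij}$, $\mu$ | distance between robots $i$ and $j$, and $\min_{i\neq j}D_{ij}$ |
| $\rho^*$ | encirclement radius |
| $x_+$, $\operatorname{sat}(x)$ | $\max\{x,0\}$, $\min\{x_+,1\}$ |

*Table 1. Main symbols.*

The robots obey $\dot p_i=u_i$, with $p_i,u_i\in\mathbb R^3$. The target frame has origin $p_T(t)$ and orientation $R_T(t)\in SO(3)$, both continuously differentiable. Its first two axes span the encirclement plane. As in Proposition 8 of Franchi et al. (2016), these quantities and their derivatives are available to the robots. The cylindrical coordinates of robot $i$ are defined by

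$$p_i=p_T+R_T(\rho_i\cos\phi_i,\ \rho_i\sin\phi_i,\ z_i)^T,\qquad \rho_i\ge0 .$$

The robots are labeled once, so that $0\le\phi_1(0)\le\dots\le\phi_n(0)<2\pi$. Ties are broken arbitrarily, and a robot starting on the axis is given an arbitrary phase. Phases then evolve as real variables, and indices are taken modulo $n$. The gaps are

$$\delta_1=\phi_1-\phi_n+2\pi,\qquad \delta_i=\phi_i-\phi_{i-1}\quad(i=2,\dots,n),$$

and their sum is $2\pi$. A configuration is *ordered* if all gaps are nonnegative, as they are initially. We will often use the identity

$$D_{ij}^2=(\rho_i-\rho_j)^2+(z_i-z_j)^2+4\rho_i\rho_j\sin^2\frac{\phi_j-\phi_i}{2}.\tag{1}$$

A configuration is *collision-free* if $\mu>2r$ and $\|p_i-p_T\|>2r$ for all $i$.

**Problem (Safe Encirclement).** Keep the configuration collision-free and achieve, for every $i$,

$$\rho_i\to\rho^*,\qquad \delta_i\to 2\pi/n,\qquad \dot\phi_i\to\omega,\qquad z_i\to0.\tag{2}$$

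The three versions of the problem differ in how $\omega$ is determined.

*Version 1.* A value $\omega=\omega^*$ is assigned.

*Version 2.* An escape window $s>0$ is assigned, and $\omega=2\pi/(ns)$.

*Version 3.* Each robot holds a number $\xi_i\ge0$, and $\omega$ is their average $\bar\xi$.

The limit formation in (2) is collision-free if and only if

$$\rho^*>\max\Big\{2r,\ \frac{r}{\sin(\pi/n)}\Big\}.\tag{3}$$

We call such a radius *feasible*. If $\rho^*$ is below the right-hand side, every motion satisfying (2) produces a collision. For $n\ge6$ the second term is the maximum, so the size of the target plays no role in (3). Smaller groups around a point target are considered in Section 4.4.

## 3 Encirclement Control

Any desired values of $\dot\rho_i,\dot\phi_i,\dot z_i$ are realized by the input

$$u_i=\dot p_T+\dot R_TR_T^T(p_i-p_T)+R_T\begin{pmatrix}\dot\rho_i\cos\phi_i-\rho_i\dot\phi_i\sin\phi_i\\ \dot\rho_i\sin\phi_i+\rho_i\dot\phi_i\cos\phi_i\\ \dot z_i\end{pmatrix}.$$

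This is the feedback transformation of Franchi et al. (2016), written so that it also makes sense on the axis. We therefore design the controller in cylindrical coordinates.

### 3.1 Design Constants

Assume (3), and let $N$ be the largest integer with $\rho^*\sin(\pi/N)>r$. Then $N\ge\max\{n,6\}$. By continuity, we can choose $d>2r$ and $0<\theta<2\pi/N$ such that

$$a:=\frac{d}{2\sin(\theta/2)}<\rho^*.$$

Since $\theta<\pi/3$, we have $a>d$. Set

$$b=\frac{d}{\sin\theta}=\frac{a}{\cos(\theta/2)},\qquad \eta=\frac{d(a-d)}{2a},$$

and choose $\gamma,\varepsilon>0$ such that

$$\theta+\gamma<2\pi/N,\qquad 2\varepsilon<\min\{\rho^*-a,\ \eta\}.$$

All these constants depend only on $r$ and $\rho^*$. The gains $k_\rho,k_\phi,k_z,k_\omega$ and the outward speed $v$ used below are arbitrary positive numbers.

### 3.2 The Control Law

Robot $i$ computes

$$\rho_i^-=\min\{\rho^*,\rho_{i-1},\rho_i,\rho_{i+1}\},\qquad e_i=\max_{l=i\pm1}\big[(\rho_l-\rho_i)_++|z_i|+|z_l|\big],$$

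and the *margin*

$$h_i=\max\Big\{\rho_i-b,\ \min\{\rho_i^--a,\ \eta-e_i\}\Big\}.\tag{4}$$

The margin is positive in two situations. In the first, the robot is far from the axis. In the second, its two neighbors are placed so that they shield it from the robots it cannot see. Lemma 2 makes this precise.

Let $g_i=(\delta_i-\theta)_+$ be the excess of a gap over $\theta$, and define

$$m_i=\operatorname{sat}\Big(\frac{h_i}{\varepsilon}\Big),\qquad \lambda_i=\operatorname{sat}\Big(\frac{h_i}{\varepsilon}-1\Big)\operatorname{sat}\Big(\frac{\min\{g_i,g_{i+1}\}}{\gamma}\Big).$$

The control law is

$$\dot\rho_i=(1-\lambda_i)v+\lambda_i\min\{v,\ k_\rho(\rho^*-\rho_i)\},\tag{5}$$

$$\dot z_i=-\lambda_ik_zz_i,\tag{6}$$

$$\dot\phi_i=\Omega+m_iF_i,\qquad F_i=\frac{k_\phi}{2}(g_{i+1}-g_i)+\psi_i(g_{i+1}).\tag{7}$$

Only the constant $\Omega$ and the functions $\psi_i$ depend on the version.

*Version 1.* Take $\Omega=\omega^*$ and $\psi_i=0$.

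*Version 2.* Take $\Omega=\theta/s$ and $\psi_i(g)=g/s$.

*Version 3.* Take $\Omega=0$ and $\psi_i(g)=\omega_i\operatorname{sat}(g/\gamma)$, where

$$\dot\omega_i=k_\omega(\omega_{i+1}-2\omega_i+\omega_{i-1}),\qquad\omega_i(0)=\xi_i .$$

This is average consensus on the ring (Olfati-Saber and Murray, 2004). Each $\omega_i$ stays in $[\min_j\xi_j,\max_j\xi_j]$ and converges exponentially to $\bar\xi$.

In all versions $\psi_i(0)=0$ and $\psi_i(g)\ge0$ for $g\ge0$. The following properties are then immediate.

**Lemma 1.** *The closed loop has a unique solution for all $t\ge0$. Along it,*

$$\min\{v,k_\rho(\rho^*-\rho_i)\}\le\dot\rho_i\le v,\tag{8}$$

*the function $\min\{\rho_i,\rho^*\}$ is non-decreasing, and $|z_i|$ is non-increasing. Moreover,*

$$\delta_{i+1}\le\theta\ \text{ or }\ h_i\le0\quad\Longrightarrow\quad \dot\rho_i=v,\ \ \dot z_i=0,\ \ \dot\phi_i\le\Omega,\tag{9}$$

$$\delta_{i}\le\theta\ \text{ or }\ h_i\le0\quad\Longrightarrow\quad \dot\rho_i=v,\ \ \dot z_i=0,\ \ \dot\phi_i\ge\Omega.\tag{10}$$

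*Proof.* The right-hand side is defined and locally Lipschitz for all real values of the variables, and it grows at most linearly. This gives existence and uniqueness. Inequality (8) and the two monotonicity claims follow from $0\le\lambda_i\le1$. In particular, $\rho_i>0$ for $t>0$.

Under the hypothesis of (9) or (10) we have $\lambda_i=0$. If $h_i\le0$, then also $m_i=0$. Finally, $g_{i+1}=0$ gives $F_i\le0$, and $g_i=0$ gives $F_i\ge0$. ∎

### 3.3 Communication and Scalability

Robot $i$ receives three scalars from each of robots $i\pm1$, or four in Version 3. It does not know $n$, and it receives nothing from any other robot, however close. In Versions 1 and 2 the law is a time-invariant static function of radii, heights and gaps. If all heights are initially zero they remain so, and hence the same law applies in the plane.

## 4 Maintaining a Safe Distance

Two robots may be almost in contact while the robots between them in the phase ordering are far away. Neither of the two then knows where the other is. We first show that (5)–(7) protects such pairs, and then that this protection does not prevent convergence.

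Two elementary facts are used repeatedly.

- If $y$ is locally Lipschitz and $\dot y\ge0$ at almost every time at which $y<c$, then $\min\{y,c\}$ is non-decreasing.
- The minimum or maximum of finitely many $C^1$ functions is locally Lipschitz. Almost everywhere, its derivative equals that of any function attaining it.

### 4.1 Phase Preservation Property

**Proposition 1.** *For every $i$, the function $\min\{\delta_i,\theta\}$ is non-decreasing. In particular, the configuration remains ordered.*

*Proof.* If $\delta_i\le\theta$, then (10) for robot $i$ and (9) for robot $i-1$ give $\dot\phi_i\ge\Omega\ge\dot\phi_{i-1}$. Thus $\dot\delta_i\ge0$. ∎

### 4.2 Sufficient Conditions for Safety

The next lemma is the geometric core of the paper. It lets a robot draw a conclusion about the whole group from the positions of its two neighbors.

**Lemma 2 (Shielding).** *In an ordered configuration, let $i\neq j$ satisfy $D_{ij}=\mu\le d$. Suppose that the counterclockwise angle $\vartheta=\delta_{i+1}+\dots+\delta_j$ from $i$ to $j$ is at most $\pi$. Then:*

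1. *$\delta_{i+1}\le\theta$ or $h_i\le0$;*
2. *$\delta_j\le\theta$ or $h_j\le0$.*

*Proof.* The margin (4) treats the two neighbors alike, so the second claim follows from the first by reflection. Suppose that the first claim fails. Writing $\delta=\delta_{i+1}$, we have $\theta<\delta\le\vartheta\le\pi$ and $h_i>0$.

The distance from $p_i$ to the half-plane of phase $\phi_j$ is $\rho_i\sin(\min\{\vartheta,\pi/2\})$. If $\rho_i>b$, this exceeds $b\sin\theta=d$, which is impossible. Hence $h_i>0$ implies

$$\rho_{i-1},\rho_i,\rho_{i+1}>a,\qquad e_i<\eta .$$

If $\rho_j\ge a$, then (1) gives $D_{ij}>2a\sin(\theta/2)=d$. Therefore $\rho_j<a$, and in particular $j\ne i\pm1$. We also have

$$\rho_j\ge\rho_i-D_{ij}>a-d.\tag{11}$$

Let $q$ be the point with radius $x=\min\{\rho_i,\rho_{i+1}\}$, phase $\phi_{i+1}$ and height $z_i$. Then

$$\|p_{i+1}-q\|\le(\rho_{i+1}-\rho_i)_++|z_{i+1}-z_i|\le e_i<\eta.\tag{12}$$

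Since $\rho_j<x\le\rho_i$, formula (1) gives

$$\|p_j-q\|^2\le(\rho_i-\rho_j)^2+(z_i-z_j)^2+4\rho_i\rho_j\sin^2\frac{\vartheta-\delta}{2}.$$

Moreover $\delta/2\le\vartheta-\delta/2\le\pi-\delta/2$, so

$$\sin^2\frac\vartheta2-\sin^2\frac{\vartheta-\delta}2=\sin\Big(\vartheta-\frac\delta2\Big)\sin\frac\delta2\ \ge\ \sin^2\frac\delta2\ \ge\ \frac{d^2}{4a^2}.$$

Combining the last two displays with (1), (11) and $\rho_i>a$, we obtain

$$\|p_j-q\|^2\le\mu^2-\frac{d^2\rho_i\rho_j}{a^2}\le\mu^2-2d\eta.\tag{13}$$

It follows that $\mu^2\ge2d\eta>0$. As $\mu\le d$, this gives $\mu\ge2\eta$ and

$$\|p_j-q\|^2\le\mu^2-2\mu\eta\le(\mu-\eta)^2.$$

Together with (12), this yields $D_{i+1,j}<\mu$. Since $j\ne i+1$, the definition of $\mu$ is contradicted. ∎

**Proposition 2.** *The functions $\min\{\mu,d\}$ and $\min\{\|p_i-p_T\|,a\}$, $i=1,\dots,n$, are non-decreasing.*

*Proof.* Consider a time at which $\mu<d$, and a pair attaining $\mu$. By Proposition 1, the two arcs between these robots have nonnegative lengths with sum $2\pi$. Name the robots $i,j$ so that the counterclockwise angle $\vartheta$ from $i$ to $j$ lies in $[0,\pi]$.

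By Lemma 2, (9) applies to robot $i$ and (10) to robot $j$. Thus $\dot\rho_i=\dot\rho_j=v$, $\dot z_i=\dot z_j=0$ and $\dot\phi_j\ge\dot\phi_i$. Differentiating (1),

$$\frac{\mathrm d}{\mathrm dt}D_{ij}^2=4v(\rho_i+\rho_j)\sin^2\frac\vartheta2+2\rho_i\rho_j(\dot\phi_j-\dot\phi_i)\sin\vartheta\ \ge0 .$$

This proves the first claim.

If $\|p_i-p_T\|<a$, then $\rho_i<a<b$, so $h_i\le0$. By (9), the derivative of $\|p_i-p_T\|^2=\rho_i^2+z_i^2$ is $2\rho_iv\ge0$. ∎

### 4.3 Safe Encirclement Control

Convergence takes place in three stages. First the gains $m_i$ reach 1 permanently. Then all gaps open. Finally the radii and heights settle.

**Lemma 3.** *For all $t\ge T_1:=(b+\varepsilon)/v$ and all $i$, we have $m_i=1$.*

*Proof.* On any time interval on which $h_i\le\varepsilon$, we have $\lambda_i=0$ and $\dot\rho_i=v$. By Lemma 1, on such an interval:

- $\rho_i-b$ and $\rho_i^-$ are non-decreasing;
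- $e_i$ is non-increasing, because $\dot\rho_{i\pm1}\le v=\dot\rho_i$ and no $|z_l|$ increases.

So $h_i$ is non-decreasing there. Consequently, once $h_i\ge\varepsilon$ holds, it holds forever. If instead $h_i<\varepsilon$ throughout $[0,t]$, then $vt-b\le\rho_i(t)-b\le h_i(t)<\varepsilon$, and so $t<T_1$. ∎

**Lemma 4.** *There is a finite time $t_2\ge T_1$ such that $\delta_i(t)\ge\theta+\gamma$ for all $i$ and all $t\ge t_2$. In Versions 1 and 2 one can take $t_2=T_1+T_2$, where*

$$T_2=\frac{n^2}{2k_\phi}\ln\frac{2\pi\sqrt n}{2\pi-n(\theta+\gamma)} .$$

*Proof.* Throughout the proof $t\ge T_1$, so that $\dot\delta_i=F_i-F_{i-1}$. For any non-decreasing functions $f$ and $\psi$, the rearrangement inequality gives

$$\sum_i\big(f(g_{i+1})-f(g_i)\big)\psi(g_{i+1})\ge0.\tag{14}$$

*Versions 1 and 2.* Here all $\psi_i$ equal one non-decreasing function $\psi$. At an index with smallest gap,

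$$\dot\delta_i=\frac{k_\phi}2(g_{i+1}-2g_i+g_{i-1})+\psi(g_{i+1})-\psi(g_i)\ge0 .$$

Hence $\min_i\delta_i$ is non-decreasing.

Let $w_i=(\delta_i-\theta-\gamma)_+=(g_i-\gamma)_+$. The map $g\mapsto(g-\gamma)_+$ is non-decreasing and 1-Lipschitz, so

$$(w_{i+1}-w_i)(g_{i+1}-g_i)\ge(w_{i+1}-w_i)^2.$$

Summation by parts and (14) give

$$\frac{\mathrm d}{\mathrm dt}\frac{\|w\|^2}{2}=-\sum_i(w_{i+1}-w_i)F_i\le-\frac{k_\phi}2\sum_i(w_{i+1}-w_i)^2 .$$

Suppose that $\min_i\delta_i(t)\le\theta+\gamma$. Then at every time in $[T_1,t]$ some $w_i$ is zero. Cutting the ring at that index gives a path of $n$ edges with zero end values, whose smallest Dirichlet eigenvalue is $4\sin^2(\pi/2n)\ge4/n^2$. Thus $\sum_i(w_{i+1}-w_i)^2\ge4\|w\|^2/n^2$ on $[T_1,t]$.

At all times $2\pi-n(\theta+\gamma)\le\sum_iw_i\le2\pi$. Therefore

$$\frac{2\pi-n(\theta+\gamma)}{\sqrt n}\le\|w(t)\|\le2\pi\, e^{-2k_\phi(t-T_1)/n^2}.$$

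The left-hand side is positive because $n\le N$. This forces $t\le T_1+T_2$, and the claim follows.

*Version 3.* Let $G^2=\sum_i(g_{i+1}-g_i)^2$ and $E^2=\sum_i(\omega_i-\bar\xi)^2$, with $G,E\ge0$. Write $\omega_i=\bar\xi+(\omega_i-\bar\xi)$ and apply (14) to the part containing $\bar\xi\ge0$. We get

$$\frac{\mathrm d}{\mathrm dt}\frac{\|g\|^2}2=-\sum_i(g_{i+1}-g_i)F_i\le-\frac{k_\phi}2G^2+GE\le-\frac{k_\phi}4G^2+\frac{E^2}{k_\phi}.$$

Since $E$ decays exponentially, $G^2$ is integrable. It is also uniformly continuous, because the gaps and their derivatives are bounded. Hence $G\to0$. The average of the $g_i$ is at least $2\pi/n-\theta>\gamma$, so eventually every $g_i$ stays above $\gamma$. ∎

We can now state the main result.

**Theorem 1 (Global Safe Encirclement).** *Let $n\ge2$ and let $\rho^*$ satisfy (3). In each of the three versions, and from every initial configuration labeled as in Section 2, the control law (5)–(7) has the following properties.*

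1. *For all $t\ge0$ and all $i$,*
$$\mu(t)\ge\min\{\mu(0),d\},\qquad\|p_i(t)-p_T(t)\|\ge\min\{\|p_i(0)-p_T(0)\|,a\},$$
*where $a>d>2r$. In particular, if the initial configuration is collision-free, no collision ever occurs.*
2. *All four limits in (2) hold with exponential convergence. After a finite time, $\dot\rho_i=k_\rho(\rho^*-\rho_i)$ and $\dot z_i=-k_zz_i$ for all $i$.*
3. *In Versions 1 and 2, $\rho_i(t)\le\rho_i(0)+\frac{2}{\sqrt3}\rho^*+vT_2$ for all $t\ge0$.*

*Proof.* Item 1 follows from Proposition 2. For the other items, let $t\ge t_2$. By Lemmas 3 and 4, we have $m_i=1$, $g_i=\delta_i-\theta\ge\gamma$ and $\lambda_i=\operatorname{sat}(h_i/\varepsilon-1)$.

*Phases.* Equation (7) becomes

$$\dot\phi_i=\frac{k_\phi}2(\delta_{i+1}-\delta_i)+\begin{cases}\omega^*&\text{in Version 1,}\\ \delta_{i+1}/s&\text{in Version 2,}\\ \omega_i&\text{in Version 3.}\end{cases}\tag{15}$$

Let $x_i=\delta_i-2\pi/n$. Since $\sum_ix_i=0$, the spectral gap of the ring gives

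$$\sum_i(x_{i+1}-x_i)^2\ge4\sin^2(\pi/n)\|x\|^2.$$

The first term of (15) therefore contributes at most $-2k_\phi\sin^2(\pi/n)\|x\|^2$ to the derivative of $\|x\|^2/2$. The second term contributes $0$ in Version 1, $-\frac1{2s}\sum_i(x_{i+1}-x_i)^2\le 0$ in Version 2, and at most $2E\|x\|$ in Version 3. In each case $x\to0$ exponentially. By (15), $\dot\phi_i$ converges exponentially to $\omega^*$, $2\pi/(ns)$ or $\bar\xi$, respectively.

*Heights.* Let $B=\max\{\rho^*,b+2\varepsilon\}$ and $K=v+k_\rho(B-\rho^*)$. If $\rho_i\ge B$, then $h_i\ge2\varepsilon$, so $\lambda_i=1$ and $\dot\rho_i\le0$. If $\rho_i<B$, then (5) gives $\dot\rho_i\ge v-K\lambda_i$. Since $K\ge v$, the function $y_i=\min\{\rho_i,B\}$ satisfies $\dot y_i\ge v-K\lambda_i$ almost everywhere. As $0\le y_i\le B$, integration gives

$$\int_{t_2}^t\lambda_i\,\mathrm d\tau\ \ge\ \frac{v(t-t_2)-B}{K}.$$

By (6), $z_i\to0$.

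*Radii.* Set

$$\nu=\min\Big\{\frac{\eta-2\varepsilon}4,\ \rho^*-a-2\varepsilon,\ \frac v{k_\rho}\Big\}>0 .$$

By (8), $\dot\rho_i\ge k_\rho\nu$ whenever $\rho_i\le\rho^*-\nu$. Hence there is $t_3\ge t_2$ after which $\rho_i\ge\rho^*-\nu$ and $|z_i|\le\nu$ for all $i$. In particular, $\rho_i^--a\ge2\varepsilon$.

For $t\ge t_3$, consider a robot attaining $M=\max_i\rho_i$. Neither of its neighbors has a larger radius, so $e_i\le2\nu$. Thus $h_i\ge2\varepsilon$ and $\lambda_i=1$. It follows that $\dot M\le k_\rho(\rho^*-M)$ almost everywhere, and so $M\le\rho^*+\nu$ from some time on.

From that time on, every robot has $e_i\le4\nu\le\eta-2\varepsilon$ and $k_\rho(\rho^*-\rho_i)\le v$. Hence all $\lambda_i$ equal 1, and (5)–(6) reduce to the linear equations in item 2. This completes the proof of that item.

*Excursion.* We have $\dot\rho_i\le v$ at all times, and $\dot\rho_i\le0$ when $t\ge t_2$ and $\rho_i\ge B$. Thus $\rho_i(t)\le\max\{B,\rho_i(0)+vt_2\}$ for all $t\ge0$. In Versions 1 and 2, $vt_2=b+\varepsilon+vT_2$. Since $\theta<\pi/3$,

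$$b+2\varepsilon<\tfrac2{\sqrt3}a+\rho^*-a<\tfrac2{\sqrt3}\rho^*,$$

which gives item 3. ∎

Conditions (a)–(c), with distinct phases, imply both (3) and a collision-free start. Theorem 1 therefore covers every case of Proposition 8 of Franchi et al. (2016).

No asymptotic performance is lost. After a finite time, the law for Version 1 is exactly their Controller 1, and the law for Version 2 is their Controller 2 with phase gain $k_\phi+1/s$. The term $vT_2$ in item 3 can be made arbitrarily small by decreasing $v$ or increasing $k_\phi$. This needs no knowledge of $n$, since $T_2$ is largest for $n=N$.

### 4.4 Small Groups around a Point Target

If contact with the target is disregarded, then for $n\le5$ there are collision-free formations with $\rho^*\le2r$, which (3) excludes. The same law reaches them after a change of constants. For $n=4,5$ our result is weaker than Theorem 1, because the robots must start outside a tube around the axis. The tube can be arbitrarily thin.

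**Proposition 3.** *Let $2\le n\le5$ and $r/\sin(\pi/n)<\rho^*\le2r$, and fix $0<\varrho\le\rho^*$. Choose the constants as in Section 3.1, where now $n\le N\le5$, but with*

$$b=\frac d{\sin(\min\{\theta,\pi/2\})},\qquad\eta=\frac{d\varrho}{2a}.$$

*If $\rho_i(0)\ge\varrho$ for all $i$, then $\mu(t)\ge\min\{\mu(0),d\}$ for all $t$, and item 2 of Theorem 1 holds. For $n\le3$, the assumption on $\rho_i(0)$ is unnecessary.*

*Proof.* Only the proof of Lemma 2 needs modification. With the new $b$, the inequality $\rho_i>b$ still implies $D_{ij}>d$. By Lemma 1, $\rho_j\ge\varrho$ at all times. Using this in place of (11) gives $d^2\rho_i\rho_j/a^2\ge d^2\varrho/a=2d\eta$, which is what (13) requires.

If $n\le3$, the conclusion $j\ne i\pm1$ is already a contradiction, and (11) is not needed. ∎

## 5 Necessity of Outward Motion

Under the controllers of Franchi et al. (2016), each radius moves monotonically toward $\rho^*$. Under (5), even a distant robot may first move outward. This section shows that such motion cannot be eliminated in general.

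Consider planar motion under a law of the form

$$(\dot\rho_i,\dot\phi_i)=(P,Q)(\rho_{i-1},\rho_i,\rho_{i+1},\delta_i,\delta_{i+1}),\tag{16}$$

where $P$ and $Q$ are locally Lipschitz and the same for all robots. The planar restrictions of our laws for Versions 1 and 2 have this form.

**Proposition 4.** *Let $n\ge40$ be even. Suppose that a law (16) has the following properties.*

1. *No collision occurs from any ordered collision-free configuration.*
2. *There is $R$ such that, in every ordered collision-free configuration, an outermost robot with $\rho_i\ge R$ has $\dot\rho_i\le0$.*

*Then there is an ordered collision-free configuration from which encirclement is not achieved, for any $\rho^*$.*

*Proof.* Consider an ordered configuration with all radii above $2r$, in which one pair is at distance $2r$ and all other pairs are farther apart. The distance of that pair has nonnegative derivative. Otherwise a slight dilation of the configuration would be collision-free and would lead to a collision. We call this the *contact inequality*.

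A *probe* at radius $y>2r$ is a triple of consecutive robots with equal phases, whose middle robot has radius $y$. The two side robots must have radii above $2r$ that differ from $y$ by more than $4r$ and from each other by more than $2r$. By (16), the values $P,Q$ of the middle robot depend only on the three radii.

In the configurations built below, all robots whose radii are not specified are placed at very large, well separated radii, with phases respecting the order. They create no further contacts.

*Step 1: every probe has $P\le0$.* Given a probe at radius $y$, place after it, on the same ray, a probe at radius $y+2r$ with distant side robots. By the contact inequality, the second value of $P$ is at least the first.

Repeat this until the radius is large, and in the last repetition give the new probe the side radii $3r$ and $6r$. This last probe also occurs in a collision-free configuration in which its middle robot is outermost and beyond $R$: put the other robots at radii $9r,12r,\dots$. So it has $P\le0$, and hence so does the first probe.

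*Step 2: every probe has $P=0$, and all probes have the same $Q$.* Take a probe at radius $y$ and a second probe, with distant side robots, at a radius $y'$ with $|y-y'|<2r$. Their middle robots touch at some phase difference $\vartheta\in(0,\pi)$. Either probe can be placed first in the ordering, so the contact inequality gives

$$(y-y'\cos\vartheta)P+(y'-y\cos\vartheta)P'\pm yy'(Q'-Q)\sin\vartheta\ge0$$

for both signs. For $y'=y$, adding the two inequalities gives $P+P'\ge0$. By Step 1, $P=0$ for every probe. The inequalities then give $Q=Q'$.

Any two probes whose radii differ by less than $2r$ can be compared in this way with a common third probe. Hence $Q$ takes a single value $Q_0$ on all probes.

*Step 3: a configuration that rotates rigidly.* Let all gaps equal $\delta=2\pi/n\le\pi/20$. Let the radii alternate between $y_0$ and $y_0+5r$, where $y_0=1.1\,r/\sin\delta>7r$. Robots on the same circle are at least $2y_0\sin\delta=2.2\,r$ apart, so the configuration is collision-free. Every robot satisfies

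$$\rho_i\tan\delta\le\frac{1.1+5\sin\delta}{\cos\delta}\,r<2r .$$

Thus the line through $p_i$ perpendicular to its radius meets the rays of robots $i\pm1$ strictly inside the circle of radius $2r$ about $p_i$. These two rays therefore cross that circle at four points, one in each open quadrant of the radial and tangential axes at $p_i$.

Let $q$ be one of the four points. Keep robots $i-1,i,i+1$ in place, and put a probe with distant side robots and with its middle robot at $q$. In the ordering, the probe comes just after robot $i+1$ or just before robot $i-1$, according to the ray containing $q$. The radius of $q$ exceeds $5r$ and differs from $\rho_{i\pm1}$ by at least $3r$, so the only contact is with robot $i$.

Robot $i$ has the same data in (16) as before, and hence the same velocity. Let $u$ be that velocity in the frame rotating at speed $Q_0$. In this frame the robot at $q$ is at rest, so the contact inequality gives $u\cdot(q-p_i)\le0$. This holds for a point $q$ in each open quadrant, which forces $u=0$.

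Every robot of the alternating configuration therefore has $\dot\rho_i=0$ and $\dot\phi_i=Q_0$. By uniqueness of solutions, the configuration rotates rigidly forever, and the radii have no common limit. ∎

## 6 Conclusions

For velocity-controlled robots with exact knowledge of the target motion, information from two ring neighbors suffices for collision-free encirclement whenever the initial and final formations, target included, are collision-free. This holds in 3D and in the plane, for all three versions of the problem, with exponential convergence. The cost is a temporary outward motion. We have bounded it explicitly in Versions 1 and 2, and shown that laws of the form (16) cannot avoid it for even $n\ge40$.

The following questions remain open:

- whether the tube around the axis in Proposition 3 can be removed for $n=4,5$;
- how small the outward excursion of a two-neighbor law can be;
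- how much initial clearance is needed under delays, estimation errors or higher-order robot dynamics.
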